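# Risk-Sensitive versus Robust Mean-Square Stability: The Exact Gap for Polytopic Risk Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how much stronger risk-sensitive stability, as used in time-consistent model predictive control, is than mean-square stability under every deterministic sequence of distributions from the risk envelope. The disturbance takes $L$ values and the envelope is a fixed polytope. We show that the supremum of the ratio of the two decay rates, over linear systems of all dimensions, is an explicit constant $\Gamma\le\sqrt L$ of the envelope. The upper bound also holds under nonlinear feedback. The constant equals one only for an expectation and for the worst case. For Conditional Value-at-Risk at level $\alpha$ on equally likely values, with $\alpha L$ an integer, it equals $\min\{\alpha L,1/\alpha\}$. Testing mean-square stability against Markov chains of any fixed order does not lower it. A second explicit constant gives the exact mean-square margin that guarantees almost sure convergence when the distribution may depend on the state.

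## I. Introduction

When the disturbance distribution of a control system is only known to lie in a polytope $\mathcal U$, two notions of stability are in use.

The first is *robust mean-square stability*. The distribution may drift in $\mathcal U$ along any sequence fixed in advance, and the second moment of the state must decay uniformly. For jump linear systems, including Markovian ones, this property has exact characterizations by linear matrix inequalities [5] and by a joint spectral radius [6].

The second is the *risk-sensitive stability* introduced by Chow and Pavone [1] for model predictive control (MPC). Here $\mathcal U$ is the envelope of a coherent risk measure. That measure is composed over time to obtain time consistency [2], and the composed risk of the squared norm of the state must decay.

The second notion implies the first, and they agree at both ends of the range of risk attitudes in [1]. The purpose of this paper is to find out what happens in between: how large a robust mean-square margin is needed to guarantee risk-sensitive stability?

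To our knowledge, earlier work does not address this converse. Sopasakis et al. [4] note that risk-sensitive stability implies mean-square stability for the distributions in the envelope. Singh et al. [3, Example 5.2] separate it from *nominal* mean-square stability, but their system is already destabilized by one fixed element of the envelope. Chitour et al. [10] study a different gap, between worst-case growth and typical growth under Markov switching.

On a finite horizon, it is known that choosing distributions adaptively is more powerful than choosing them in advance. This underlies the theory of rectangular sets of measures [7] and of Santha–Vazirani sources [8]. The closest quantitative work is that of Iancu, Petrik and Subramanian [9]. They introduced best multiplicative constants between time-consistent and time-inconsistent risk measures, and showed that computing them is NP-hard in general. We find the exact exponential growth rate of such a constant for the pair relevant to stability.

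The paper makes three contributions, all for finitely many disturbance values and a fixed polytopic envelope. First, we show that the $k$-step composed risk of a nonnegative cost is at most $\Gamma^k$ times its worst expectation under independent disturbances. No family of laws compatible with the envelope achieves a smaller base, unless its size is doubly exponential in $k$. Second, we show that a robust mean-square rate below $1/\Gamma$ guarantees risk-sensitive stability, and that this threshold is optimal when the dimension is unrestricted. For every envelope other than the two extremes, the two notions differ already in the plane. Third, we find the corresponding optimal threshold for almost sure convergence.

Sections II and III fix the risk measures and the model. Section IV introduces the two constants, and Section V states the problem. Sections VI, VII and VIII treat finite horizons, risk-sensitive stability and almost sure stability. Section IX evaluates the constants for the envelopes used in [1], and Section X concludes.

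## II. Review of Dynamic Risk Theory

### A. Polytopic risk measures

Let $[L]=\{1,\dots,L\}$, and let $\Delta^L$ be the set of probability mass functions (pmfs) on $[L]$. A polytopic risk measure is a map
$$\rho(z)=\max_{q\in\mathcal U}\sum_j q(j)z(j),\qquad z\in\mathbb R^L,$$
whose envelope $\mathcal U\subset\Delta^L$ is a polytope, with vertices $q_1,\dots,q_m$. As in [1], the envelope depends neither on time nor on the state. Put
$$\bar q(j)=\max_l q_l(j).$$
We assume $\bar q(j)>0$ for all $j$, since other values can be deleted. The set $\mathcal U_+$ of strictly positive elements of $\mathcal U$ is then convex and dense in $\mathcal U$.

For a positive pmf $\xi$, the maximizer $\mu$ of $\sum_j\xi(j)\log\mu(j)$ over $\mathcal U$ lies in $\mathcal U_+$. Differentiating in the directions $q-\mu$, $q\in\mathcal U$, gives
$$\rho(\xi/\mu)\le1, \tag{1}$$
where the division is componentwise.

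### B. Composed risk and admissible laws

For $Z:[L]^k\to\mathbb R$, the time-consistent composition of $\rho$ is defined by $\rho^0(Z)=Z$ and
$$\rho^k(Z)=\rho\big(j\mapsto\rho^{k-1}(Z(j,\cdot))\big).$$
This is $\rho_{0,k}(0,\dots,0,Z)$ in the notation of [1]. It is monotone and positively homogeneous.

**Definition II.1 (Admissible Laws).** A law $Q$ of a finite or infinite sequence $w_0,w_1,\dots$ is *admissible* if each $w_t$ is drawn from a pmf $\kappa_t\in\mathcal U$ that is a function of $w_0,\dots,w_{t-1}$. It has *memory $d$* if $\kappa_t$ depends only on $t$ and on the last $\min\{d,t\}$ values.

Memory $0$ means independent disturbances with time-varying pmfs. Memory $1$ means a time-inhomogeneous Markov chain with transition rows in $\mathcal U$. Backward induction gives
$$\rho^k(Z)=\max\{\mathbb E_QZ: Q\text{ admissible}\}.$$
We compare this with
$$\sigma_d^k(Z)=\max\{\mathbb E_QZ: Q\text{ admissible with memory }d\}.$$
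The expectation is affine in each of the at most $kL^d$ pmfs that specify a law with memory $d$. These pmfs can therefore be taken to be vertices, so $\sigma_d^k$ is a maximum over a fixed set of at most $m^{kL^d}$ laws.

For $v\in\mathbb R^L$ and a word $w\in[L]^k$, write $v(w)=\prod_tv(w_t)$. Every admissible law satisfies $Q(w)\le\bar q(w)$, and for each $w$ some independent law attains equality. Hence, for $Z\ge0$, $\mu\in\mathcal U$ and every word $w$,
$$\bar q(w)Z(w)\le\sigma_0^k(Z),\qquad \sum_{u\in[L]^k}\mu(u)Z(u)\le\sigma_0^k(Z). \tag{2}$$

### C. Two standard tools

Logarithms are natural, $H$ denotes entropy, and $D$ denotes relative entropy. The *type* of a word is its empirical pmf.

*Counting types* [11, Theorem 11.1.3]. If $\xi$ is the type of a word of length $b$ over $N$ letters, then at least $(b+1)^{-N}e^{bH(\xi)}$ words of length $b$ have type $\xi$.

*Minimax* [12]. Let $X,Y$ be convex sets, with $X$ compact. If $\Phi$ is concave and upper semicontinuous in $x$, and convex and lower semicontinuous in $y$, then $\max_X\inf_Y\Phi=\inf_Y\max_X\Phi$.

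## III. Model Description

We use the model of [1],
$$x_{k+1}=A(w_k)x_k+B(w_k)u_k,\qquad x_k\in\mathbb R^n,\quad w_k\in[L],$$
with deterministic $x_0$. A stationary feedback policy, such as an MPC law, gives a closed loop
$$x_{k+1}=f(x_k,w_k).$$
Unless stated otherwise, $f$ is arbitrary. We call the closed loop *linear* if $f(x,j)=A_jx$. All our counterexamples are linear.

## IV. Adaptivity Factors of a Risk Envelope

### A. Definition and dual form

For $\nu\in\Delta^m$, let $\mu_\nu=\sum_l\nu(l)q_l$ and
$$I(\nu)=\sum_l\nu(l)D(q_l\|\mu_\nu),\qquad J(\nu)=-\sum_j\mu_\nu(j)\log\bar q(j).$$

**Definition IV.1 (Adaptivity Factors).** The *adaptivity factor* and the *almost sure adaptivity factor* of $\mathcal U$ are
$$\Gamma=\inf_{s>1}\ \inf_{\mu\in\mathcal U_+}\ \max_l\Bigg(\sum_{j=1}^L\frac{q_l(j)^s\,\mu(j)^{1-s}}{\bar q(j)}\Bigg)^{1/s}, \tag{3}$$
$$\Gamma_{\rm as}=\exp\max_{\nu\in\Delta^m}\min\{I(\nu),J(\nu)\}.$$

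Without the weights $1/\bar q(j)$, the inner problem in (3) is the one that defines the Rényi radius of $\mathcal U$ [13].

To obtain a dual form, let $\mathcal T$ be the simplex of pmfs $\tau$ on the pairs $(l,j)$ with $q_l(j)>0$. Let $H_c(\tau)$ be the conditional entropy of $j$ given $l$, which is concave and continuous in $\tau$. Define
$$F_1(\tau)=\inf_{\mu\in\mathcal U_+}\sum_{l,j}\tau(l,j)\log\frac{q_l(j)}{\mu(j)},\qquad F_2(\tau)=\sum_{l,j}\tau(l,j)\log\frac{q_l(j)}{\bar q(j)}+H_c(\tau),$$
and $F=\min\{F_1,F_2\}$. These functions are finite, concave and upper semicontinuous.

For $\tau_\nu(l,j)=\nu(l)q_l(j)$, the infimum in $F_1$ is approached as $\mu\to\mu_\nu$, and
$$F_1(\tau_\nu)=I(\nu),\qquad F_2(\tau_\nu)=J(\nu). \tag{4}$$

**Lemma IV.2.** One has $\log\Gamma=\max_{\mathcal T}F$. Moreover,
$$\log\Gamma_{\rm as}=\inf_{0<\theta<1}\ \inf_{\mu\in\mathcal U_+}\ \max_{q\in\mathcal U}\phi_{\theta,\mu}(q),$$
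where $\phi_{\theta,\mu}(q)=(1-\theta)D(q\|\mu)-\theta\sum_jq(j)\log\bar q(j)$.

*Proof.* Let
$$\Phi(\tau,\theta,\mu)=\sum_{l,j}\tau(l,j)\log\frac{q_l(j)}{\mu(j)^{1-\theta}\bar q(j)^\theta}+\theta H_c(\tau).$$
Then $F=\inf_\theta[(1-\theta)F_1+\theta F_2]$ and $(1-\theta)F_1+\theta F_2=\inf_\mu\Phi$. The function $\Phi$ is concave in $\tau$ and convex in $\mu$. Applying the minimax theorem first to $\theta$ and then to $\mu$ gives
$$\max_{\mathcal T'}F=\inf_\theta\inf_\mu\max_{\mathcal T'}\Phi$$
for every nonempty compact convex $\mathcal T'\subset\mathcal T$.

Take $\mathcal T'=\mathcal T$. The identity $\max_\xi[\sum_j\xi(j)a_j+\theta H(\xi)]=\theta\log\sum_je^{a_j/\theta}$, applied for each $l$, yields
$$\max_{\mathcal T}\Phi=\max_l\ \theta\log\sum_j\frac{q_l(j)^{1/\theta}\mu(j)^{1-1/\theta}}{\bar q(j)}.$$
With $s=1/\theta$, this proves the first claim.

Next take $\mathcal T'=\{\tau_\nu:\nu\in\Delta^m\}$. Here $\Phi(\tau_\nu,\theta,\mu)=\sum_l\nu(l)\phi_{\theta,\mu}(q_l)$. The convex function $\phi_{\theta,\mu}$ attains its maximum over $\mathcal U$ at a vertex, so (4) gives the second claim. ∎

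### B. Range and examples

**Proposition IV.3.** One has $1\le\Gamma_{\rm as}\le\Gamma\le\sqrt L$. Both factors equal one if $\mathcal U$ is a single point or $\Delta^L$. Otherwise both exceed one.

*Proof.* The first two inequalities follow from $I,J\ge0$, (4) and Lemma IV.2. For the third, take $s=2$ and let $\mu$ be given by (1) with $\xi$ uniform. Then
$$\sum_j\frac{q_l(j)^2}{\mu(j)\bar q(j)}\le\sum_j\frac{q_l(j)}{\mu(j)}\le L.$$

If $\mathcal U$ is a point, the expression in (3) is $L^{1/s}$, which tends to one as $s\to\infty$. If $\mathcal U=\Delta^L$ and $\mu$ is uniform, it is $L^{1-1/s}$, which tends to one as $s\downarrow1$. In all other cases $m\ge2$ and some $\bar q(j)<1$, so the uniform $\nu$ has $I(\nu)>0$ and $J(\nu)>0$. ∎

**Example IV.4 (Conditional Value-at-Risk).** Let the nominal pmf be uniform and let $a=\alpha L$ be a positive integer. The envelope of $\mathrm{CVaR}_\alpha$ is $\{q\in\Delta^L:q\le1/a\}$. Its vertices are the uniform pmfs on $a$-element sets.

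With $\mu$ uniform, the expression in (3) is $a^{1/s}(L/a)^{1-1/s}$. With $\nu$ uniform, $I(\nu)=\log(L/a)$ and $J(\nu)=\log a$. Hence
$$\Gamma=\Gamma_{\rm as}=\min\{\alpha L,\,1/\alpha\}.$$
If $L$ is a square, the bound $\sqrt L$ is attained at $\alpha=1/\sqrt L$.

## V. Problem Formulation

**Definition V.1 (Decay Rates).** The *risk-sensitive rate* $\lambda_\rho$ of a closed loop is the infimum of all $\lambda>0$ for which there is a constant $c$ with
$$\rho^k(\|x_k\|^2)\le c\,\lambda^k\|x_0\|^2\quad\text{for all }k\text{ and }x_0.$$
The *robust mean-square rate with memory $d$*, denoted $\lambda_d$, is defined in the same way with $\sigma_d^k$ in place of $\rho^k$. We set $\inf\emptyset=\infty$.

A closed loop is uniformly globally risk-sensitive exponentially stable (UGRSES) in the sense of [1] exactly when $\lambda_\rho<1$. We call it *robustly mean-square stable* when $\lambda_0<1$. The next example shows that these properties differ. It uses the probabilities with which [1] illustrates time inconsistency.

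**Example V.2.** Let $\mathcal U=\{q\in\Delta^2:0.4\le q(1)\le0.6\}$ and
$$A_1=\begin{bmatrix}1.2&0.6\\0&0\end{bmatrix},\qquad A_2=\begin{bmatrix}0&0\\0.6&1.2\end{bmatrix}.$$
After the first step, $\|x_k\|^2$ is multiplied by $1.44$ when the disturbance repeats and by $0.36$ when it changes. Thus $\lambda_\rho=0.6\cdot1.44+0.4\cdot0.36=1.008$.

Under an independent law, let $y_k(j)=\mathbb E[\|x_k\|^2\mathbf 1\{w_{k-1}=j\}]$. Then
$$y_{k+1}=\operatorname{diag}(\kappa_k)Wy_k,\qquad W=\begin{bmatrix}1.44&0.36\\0.36&1.44\end{bmatrix}.$$
So $W^{1/2}y_k$ is multiplied at each step by the positive definite matrix $W^{1/2}\operatorname{diag}(\kappa_k)W^{1/2}$. This matrix has trace $1.44$ and determinant at least $0.24\cdot1.944$. Its norm is therefore at most $0.72+\sqrt{0.05184}$, and $\lambda_0<0.948$.

> **Problem $\mathcal{GAP}$.** Given $\mathcal U$ and $d$, find the largest $\lambda^*$ such that every closed loop with $\lambda_d<\lambda^*$ is UGRSES. Find also the largest $\lambda^*$ such that $\lambda_d<\lambda^*$ forces $x_k\to0$ almost surely under every admissible law.

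We will show that the answers are $1/\Gamma$ and $1/\Gamma_{\rm as}$, for every $d$.

## VI. Finite-Horizon Comparison

### A. Upper bound

**Theorem VI.1.** For all $k$ and all $Z:[L]^k\to[0,\infty)$,
$$\rho^k(Z)\le\Gamma^k\,\sigma_0^k(Z).$$

*Proof.* We interpolate between the two inequalities in (2). Fix $s>1$ and $\mu\in\mathcal U_+$, and let $M$ be the maximum over $l$ in (3). Put $s'=s/(s-1)$ and $v(j)=\mu(j)\bar q(j)^{s'-1}$.

Since $(s-1)(s'-1)=1$, we have $v^{1-s}=\mu^{1-s}/\bar q$. For $z\ge0$, Hölder's inequality gives
$$\sum_jq_l(j)z(j)\le\Big(\sum_jq_l(j)^sv(j)^{1-s}\Big)^{1/s}\Big(\sum_jv(j)z(j)^{s'}\Big)^{1/s'}.$$
Thus $\rho(z)^{s'}\le M^{s'}\sum_jv(j)z(j)^{s'}$. By induction on $k$, and then by (2),
$$\begin{aligned}\rho^k(Z)^{s'}&\le M^{ks'}\sum_wv(w)Z(w)^{s'}\\&=M^{ks'}\sum_w\mu(w)Z(w)\big(\bar q(w)Z(w)\big)^{s'-1}\le M^{ks'}\sigma_0^k(Z)^{s'}.\end{aligned}$$
Take the infimum over $s$ and $\mu$. ∎

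In particular, the horizon-$N$ MPC objective of [1] is at most $\Gamma^N$ times the worst expected total cost under independent laws.

### B. Lower bound

We build an event from consecutive blocks of $b$ disturbances. Each block must fall in a target set, and a new target is drawn at random for every history. An adaptive law can aim at the current target. A law specified before the targets are drawn is very unlikely to do well. Bold $\mathbf E$ and $\mathbf P$ refer to the randomness of this construction.

**Lemma VI.2 (Random Trees).** Let $C$ be a random subset of $[L]^b$, and let $\beta,\gamma>0$. Suppose that

1. $\rho^b(\mathbf 1_C)\ge\beta$ for every realization of $C$;
2. $\mathbf E\,Q(C)\le\gamma$ for every fixed admissible law $Q$ on $[L]^b$;
3. $\bar q(u)\le\gamma$ for every realization of $C$ and every $u\in C$.

Then, for every $h\ge1$ and every nonempty finite set $\mathcal M$ of admissible laws on $[L]^{bh}$, there is $S\subset[L]^{bh}$ with
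$$\rho^{bh}(\mathbf 1_S)\ge\beta^h,\qquad \max_{Q\in\mathcal M}Q(S)\le4hL^b\log(2|\mathcal M|)\,\gamma^h.$$

*Proof.* Let $S_0$ consist of the empty word, and let
$$S_i=\{uv:u\in C,\ v\in S_{i-1}^u\}.$$
Here the $S_{i-1}^u$, $u\in[L]^b$, are independent copies of $S_{i-1}$, independent of $C$. By condition 1, monotonicity and homogeneity, $\rho^{bi}(\mathbf 1_{S_i})\ge\beta^i$ for every realization.

Put $\eta=1/(4hL^b)$ and $\psi_i=\eta(1+i/h)$. We claim that, for $0\le i\le h$ and every admissible $Q$ on $[L]^{bi}$,
$$\mathbf E\exp\big(\eta\,Q(S_i)/\gamma^i\big)\le e^{\psi_i}. \tag{5}$$
This holds for $i=0$. For $i\ge1$, factor $Q(uv)=Q'(u)Q_u(v)$ into admissible laws. Then
$$\frac{Q(S_i)}{\gamma^i}=\sum_{u\in C}a_uX_u,\qquad a_u=\frac{Q'(u)}\gamma,\qquad X_u=\frac{Q_u(S^u_{i-1})}{\gamma^{i-1}}.$$
By condition 3, $a_u\le1$ for $u\in C$. For such $u$, Jensen's inequality and the induction hypothesis give $\mathbf Ee^{\eta a_uX_u}\le e^{a_u\psi_{i-1}}$. Conditioning on $C$ and using independence, the left side of (5) is at most $\mathbf Ee^{\psi_{i-1}Y}$, where $Y=\sum_{u\in C}a_u$.

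We have $0\le Y\le L^b$, and $\mathbf EY\le1$ by condition 2. Hence $\mathbf EY^2\le L^b$. Also $\psi_{i-1}Y\le2\eta L^b\le1$. Since $e^y\le1+y+y^2$ on $[0,1]$,
$$\mathbf Ee^{\psi_{i-1}Y}\le1+\psi_{i-1}+4\eta^2L^b=1+\psi_i\le e^{\psi_i}.$$
This proves (5).

Sum (5) with $i=h$ over $\mathcal M$, and note that $e^{2\eta}\le2$. Some realization $S$ of $S_h$ then satisfies $\sum_{Q\in\mathcal M}\exp(\eta Q(S)/\gamma^h)\le2|\mathcal M|$. Taking the logarithm of each term gives the stated bound. ∎

**Theorem VI.3.** Let $0<G<\Gamma$. There is a constant $c$, depending only on $\mathcal U$ and $G$, with the following property. For every $k$ and every nonempty finite set $\mathcal M$ of admissible laws on $[L]^k$, some nonempty $S\subset[L]^k$ satisfies
$$\max_{Q\in\mathcal M}Q(S)\le c\,\log(2|\mathcal M|)\,G^{-k}\,\rho^k(\mathbf 1_S).$$

*Proof.* We obtain the targets by the method of types [11]. A finite concave function on a simplex has the same supremum over the positive rational points as over the whole simplex. By Lemma IV.2, we can therefore choose a positive rational $\tau\in\mathcal T$ and a number $G_1$ with $G<G_1<e^{F(\tau)}$.

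Let $\nu$ and $\xi$ be the marginals of $\tau$ on $[m]$ and $[L]$. Let $b$ be a multiple of the denominators of $\tau$. Draw $\ell\in[m]^b$ uniformly among the words of type $\nu$, and put
$$C=\{u\in[L]^b:\text{ the pairs }(\ell_t,u_t)\text{ have type }\tau\}.$$
The cardinality $K$ of $C$ is not random. Counting types separately on the positions of each label gives
$$K\ge(b+1)^{-mL}e^{bH_c(\tau)}. \tag{6}$$
Set
$$r=\sum_{l,j}\tau(l,j)\log q_l(j),\qquad\beta=Ke^{br},\qquad\gamma=(b+1)^{mL}\beta e^{-bF(\tau)}.$$
We verify the conditions of Lemma VI.2.

*Condition 1.* The admissible law $\bigotimes_tq_{\ell_t}$ gives mass $e^{br}$ to each element of $C$.

*Condition 2.* Let $T$ be the set of words of length $b$ and type $\xi$. Then $C\subset T$, and by permutation symmetry $\mathbf P(u\in C)=K/|T|$ for all $u\in T$.

Let $\mu$ be the maximizer in (1) and put $z=\xi/\mu$. Then $F_1(\tau)=r-\sum_j\xi(j)\log\mu(j)$. For every admissible $Q$,
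$$\sum_uQ(u)z(u)\le\rho(z)^b\le1.$$
On $T$, the product $z(u)$ has the constant value $e^{-b(H(\xi)+r-F_1(\tau))}$. Hence $Q(T)\le e^{b(H(\xi)+r-F_1(\tau))}$. Since $|T|\ge(b+1)^{-L}e^{bH(\xi)}$,
$$\mathbf E\,Q(C)=\frac{K\,Q(T)}{|T|}\le(b+1)^L\beta e^{-bF_1(\tau)}\le\gamma.$$

*Condition 3.* For $u\in C$, (6) gives
$$\bar q(u)=e^{b(r+H_c(\tau)-F_2(\tau))}\le(b+1)^{mL}\beta e^{-bF_2(\tau)}\le\gamma.$$

Now fix $b$ so large that $\beta/\gamma\ge G_1^b$. For $k\ge b$, let $h=\lfloor k/b\rfloor$. Apply Lemma VI.2 to the marginals of $\mathcal M$ on the first $bh$ letters, and leave the remaining letters unrestricted. The resulting event satisfies
$$\max_{Q\in\mathcal M}Q(S)\le4hL^bG_1^{-bh}\log(2|\mathcal M|)\,\rho^k(\mathbf 1_S).$$
The claim follows because $hG_1^{-bh}G^k$ is bounded in $k$. For $k<b$, take $S=[L]^k$ and enlarge $c$. ∎

Thus a family of admissible laws that improves on the base $\Gamma$ of Theorem VI.1 must have doubly exponential size. Applying Theorem VI.3 to the at most $m^{kL^d}$ laws that determine $\sigma^k_d$, and using Theorem VI.1 for the reverse inequality, gives the following.

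**Corollary VI.4.** If $d_k=o(k)$, then
$$\lim_{k\to\infty}\Bigg(\sup_{Z\ge0,\ Z\ne0}\frac{\rho^k(Z)}{\sigma_{d_k}^k(Z)}\Bigg)^{1/k}=\Gamma.$$

## VII. Risk-Sensitive Stability

### A. The exact margin

We first turn a finite-horizon cost into a time-invariant linear system.

**Lemma VII.1 (Realization).** Let $k\ge1$ and let $Z:[L]^k\to[0,\infty)$ be nonzero. Take an orthonormal basis $\{e_u\}$ indexed by the words of length less than $k$, and define
$$A_je_u=\begin{cases}e_{uj},&|u|<k-1,\\ \sqrt{Z(uj)}\;e_\emptyset,&|u|=k-1.\end{cases}$$
This linear closed loop satisfies $\lambda_\rho\ge\rho^k(Z)^{1/k}$, and $\lambda_d\le\sigma_d^k(Z)^{1/k}$ for every $d$.

*Proof.* From $x_0=e_\emptyset$, the value $\|x_t\|^2$ is the product of the values of $Z$ on the completed blocks of length $k$. Hence $\rho^{ki}(\|x_{ki}\|^2)=\rho^k(Z)^i$, which gives the first bound.

From any $e_u$, the state becomes a bounded multiple of $e_\emptyset$ at the fixed time $k-|u|$, and then evolves by blocks in the same way. Under a law with memory $d$, the conditional law of a block given the past also has memory $d$. Thus $\mathbb E\|x_t\|^2\le c\,\sigma_d^k(Z)^{t/k}$, uniformly over such laws.

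For general $x_0$, use $\|x_t\|^2\le\|x_0\|^2\sum_u\|x_t^{(u)}\|^2$, where $x^{(u)}$ is the trajectory from $e_u$. ∎

**Theorem VII.2 (Exact Margin for Risk-Sensitive Stability).** Let $d\ge0$.

(a) Every closed loop satisfies $\lambda_0\le\lambda_d\le\lambda_\rho\le\Gamma\lambda_0$. In particular, $\lambda_d<1/\Gamma$ implies UGRSES.

(b) For every $\lambda^*>1/\Gamma$ there is a linear closed loop, of some finite dimension, with $\lambda_d<\lambda^*$ and $\lambda_\rho>1$.

*Proof.* Part (a) follows from $\sigma_0^k\le\sigma_d^k\le\rho^k$ and Theorem VI.1, applied to $Z=\|x_k\|^2$.

For (b), choose $G$ with $1/\lambda^*<G<\Gamma$. Corollary VI.4 provides $k$ and a nonzero $Z\ge0$ with $\rho^k(Z)>G^k\sigma_d^k(Z)$. By (2), $\sigma_d^k(Z)>0$, so we can scale $Z$ to have $\sigma_d^k(Z)=G^{-k}$. Lemma VII.1 gives $\lambda_d\le1/G<\lambda^*$ and $\lambda_\rho>1$. ∎

### B. Systems of fixed dimension

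The systems in Theorem VII.2(b) can be large. We next show that some gap is always present in the plane.

**Theorem VII.3.** If $\mathcal U$ is a single point or $\Delta^L$, robust mean-square stability is equivalent to UGRSES. For every other polytopic envelope, some linear closed loop in $\mathbb R^2$ is robustly mean-square stable but not UGRSES.

*Proof.* The first claim follows from Proposition IV.3 and Theorem VII.2.

Otherwise, $\mathcal U$ has a vertex $q_1$ that charges at least two values, and a second vertex $q_2$. For $i=1,2$, choose a linear functional maximized over $\mathcal U$ only at $q_i$. After adding a constant and rescaling, we obtain a positive vector $z_i$ with $q^Tz_i\le1$ on $\mathcal U$, with equality only at $q_i$. Pick $j_0$ with $q_1(j_0)>0$ and set
$$A_je_2=\sqrt{z_2(j)}\,e_1,\qquad A_je_1=\begin{cases}\sqrt{z_1(j)}\,e_2,&j=j_0,\\ \sqrt{z_1(j)}\,e_1,&j\ne j_0.\end{cases}$$
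From $e_1$ or $e_2$, the state remains nonzero and on the coordinate axes, and $\rho^k(\|x_k\|^2)=1$. So the system is not UGRSES.

Under an independent law, $\mathbb E\|x_{t+1}\|^2\le\mathbb E\|x_t\|^2$ along these trajectories. Equality requires that $x_t$ lie almost surely on a single axis $i$ and that $\kappa_t=q_i$. A step with equality leads from axis 2 to axis 1. From axis 1, it leads to each axis with positive probability. Three consecutive equalities are therefore impossible.

By compactness, there is $\delta<1$ with $\sigma_0^3(\|x_3\|^2)\le\delta$ for both initial states. Iterating, and passing to general $x_0$ as in Lemma VII.1, gives $\lambda_0\le\delta^{1/3}<1$. ∎

In a fixed dimension, memory does eventually close the gap. The proof adapts the John ellipsoid argument used for joint spectral radii in [14], [15].

**Proposition VII.4.** Every linear closed loop in $\mathbb R^n$ satisfies $\lambda_\rho\le n^{1/(d+1)}\lambda_d$. For $d=0$ and each $n$, the ratio $n$ is attained by some envelope and some system.

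*Proof.* Let $k=d+1$ and $\lambda>\lambda_d$. For an admissible $Q$ on $[L]^k$, put
$$\Psi_Q(M)=\lambda^{-k}\,\mathbb E_Q[A_w^TMA_w],\qquad A_w=A_{w_{k-1}}\cdots A_{w_0}.$$
Independent concatenations of such laws have memory $d$. Hence the matrices $\Psi_{Q_1}\cdots\Psi_{Q_i}(I_n)$, $i\ge0$, form a bounded set. Their closed convex hull $\mathcal K$ is a compact set of positive semidefinite matrices, invariant under every $\Psi_Q$.

Let $P$ maximize the determinant on $\mathcal K$. Then $P\succ0$, and first-order optimality gives $\operatorname{tr}(P^{-1}M)\le n$ for $M\in\mathcal K$. So $M\preceq nP$. Taking $M=\Psi_Q(P)$ yields
$$\rho^k(x_k^TPx_k)\le n\lambda^k\,x_0^TPx_0,$$
and iteration gives $\lambda_\rho\le n^{1/k}\lambda$.

For the last claim, let the disturbance be a pair $(i,j)\in[n]^2$ and let $A_{(i,j)}=e_je_i^T$. Let $\mathcal U$ consist of the pmfs under which $j$ is uniform and independent of $i$. After the first step, the norm is preserved if $i_t=j_{t-1}$, and the state vanishes otherwise. An adaptive law can match every time, so $\lambda_\rho=1$. Under an independent law, the matches are independent events of probability $1/n$, so $\lambda_0=1/n$. ∎

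## VIII. Almost Sure Stability

A failure of UGRSES might be caused only by rare trajectories. In this section we determine when typical trajectories can diverge.

**Theorem VIII.1 (Exact Margin for Almost Sure Stability).** Let $d\ge0$.

(a) For every closed loop, every $x_0$ and every admissible law,
$$\limsup_{k\to\infty}\|x_k\|^{2/k}\le\Gamma_{\rm as}\,\lambda_0\quad\text{almost surely}.$$

(b) For every $\lambda^*>1/\Gamma_{\rm as}$ there are a linear closed loop of some finite dimension with $\lambda_d<\lambda^*$, an initial state, and a rule selecting $\kappa_t\in\mathcal U$ as a function of $x_t$, under which $\|x_k\|$ grows exponentially almost surely.

*Proof.* (a) We may assume $\lambda_0<\infty$. Fix $\lambda>\lambda_0$, $\theta\in(0,1)$, $\mu\in\mathcal U_+$ and an admissible law $Q$. Write $w=(w_0,\dots,w_{k-1})$. By (2), there is $c>0$ such that, for all $k$,
$$\|x_k\|^2\le\frac{c\lambda^k}{\bar q(w)},\qquad\mathbb E_Q\Big[\|x_k\|^2\frac{\mu(w)}{Q(w)}\Big]\le c\lambda^k.$$
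By Markov's inequality and the Borel–Cantelli lemma, almost surely $\|x_k\|^2\le k^2c\lambda^kQ(w)/\mu(w)$ for all large $k$. Take the geometric mean of the two pointwise bounds, with weights $\theta$ and $1-\theta$. For large $k$ this gives
$$\|x_k\|^2\le k^2c\lambda^k\exp\sum_{t<k}Y_t,\qquad Y_t=(1-\theta)\log\frac{\kappa_t(w_t)}{\mu(w_t)}-\theta\log\bar q(w_t).$$

The conditional mean of $Y_t$ given the past is $\phi_{\theta,\mu}(\kappa_t)$. Its conditional second moment is uniformly bounded, because $y\log^2y$ is bounded on $(0,1]$. The strong law for martingale differences gives
$$\limsup_k\frac1k\sum_{t<k}Y_t\le\max_{\mathcal U}\phi_{\theta,\mu}\quad\text{almost surely}.$$
Let $\lambda\downarrow\lambda_0$, and let $(\theta,\mu)$ run through a minimizing sequence in Lemma IV.2.

(b) If $\Gamma_{\rm as}=1$, take $x_{k+1}=ax_k$ with $1<a^2<\lambda^*$. Otherwise choose $\lambda<\lambda^*$ and $0<g'<g<\log\Gamma_{\rm as}$ with $\lambda e^{g'}>1$. Choose a positive rational $\nu$ with $I(\nu)>g$ and $J(\nu)>g$, and put $\mu=\mu_\nu$.

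Let $b$ be a large multiple of the denominators of $\nu$. Draw $\ell\in[m]^b$ uniformly among the words of type $\nu$, write $q_\ell=\bigotimes_tq_{\ell_t}$, and set
$$C=\{u\in[L]^b:\ q_\ell(u)\ge e^{bg}\mu(u),\ \ \bar q(u)\le e^{-bg}\}.$$
Under $q_\ell$, both $\log(q_\ell(u)/\mu(u))$ and $-\log\bar q(u)$ are sums of $b$ independent, uniformly bounded terms. Their means are $bI(\nu)$ and $bJ(\nu)$. Chebyshev's inequality gives $q_\ell(C)\ge\beta:=1-c/b$, with $c$ independent of $b$ and $\ell$.

By counting types, each word $\ell$ has probability at most $(b+1)^m\prod_t\nu(\ell_t)$. Hence $\mathbf E\,q_\ell(u)\le(b+1)^m\mu(u)$, and Markov's inequality gives
$$\mathbf P(u\in C)\le\gamma:=(b+1)^me^{-bg}\quad\text{for every }u.$$
All three conditions of Lemma VI.2 now hold.

Fix $h$ with $h(g-g')>\log L$ and put $k=bh$. Apply Lemma VI.2 to the at most $m^{kL^d}$ laws that determine $\sigma_d^k$. For large $b$, we obtain an event $S$ and an admissible law $Q$ on $[L]^k$ with
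$$Q(S)\ge\beta^h,\qquad\sigma_d^k(\mathbf 1_S)\le4hL^b\log\big(2m^{kL^d}\big)\gamma^h\le e^{-kg'}.$$
Let $Z=\tfrac12\lambda^k(1+e^{kg'}\mathbf 1_S)$. Then $\sigma_d^k(Z)\le\lambda^k$, so the system of Lemma VII.1 has $\lambda_d\le\lambda<\lambda^*$. Since $\beta^h\to1$ as $b\to\infty$, for large $b$ we also have
$$\mathbb E_Q\log Z\ge k(\log\lambda+\beta^hg')-\log2>0.$$

Start at $e_\emptyset$ and draw successive blocks independently from $Q$. By the strong law of large numbers, $\|x_t\|$ grows exponentially almost surely. At each time, $x_t$ is a nonzero multiple of $e_u$, where $u$ is the part of the current block drawn so far. Thus $\kappa_t$ is a function of $x_t$. ∎

By Proposition IV.3, every envelope other than the two extremes therefore admits a robustly mean-square stable system that diverges almost surely under state-dependent probabilities from the same envelope. Requiring a fixed higher moment does not prevent this. Take $\lambda<1$ and replace $Z$ by $Z^{1/p}$ in the last construction. The $2p$-th moment then decays exponentially under all laws with memory $d$, and the divergence persists.

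## IX. Numerical Examples

We evaluate the constants for the envelopes in the examples of [1]. These are invariant under permutations of $[L]$. By convexity, the uniform pmf is then an optimal $\mu$ in (3), which leaves a minimization over $s$ alone. Moreover, $J$ is constant, and $\max_\nu I(\nu)$ is the largest relative entropy of a vertex with respect to the uniform pmf. The values below are rounded and are not used in any proof.

For the envelope of Example V.2,
$$\Gamma=\inf_{s>1}\Big(\frac{0.8^s+1.2^s}{1.2}\Big)^{1/s}\approx1.18,\qquad\Gamma_{\rm as}\approx1.02.$$
The planar system of that example has $\lambda_\rho/\lambda_0\approx1.06$.

The experiments in [1] use the mean upper semi-deviation with weight $c$ on three equally likely values. Its vertices are the permutations of
$$\tfrac13\big(1+\tfrac{2c}3,\,1-\tfrac c3,\,1-\tfrac c3\big)\quad\text{and}\quad\tfrac13\big(1+\tfrac c3,\,1+\tfrac c3,\,1-\tfrac{2c}3\big).$$

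| $c$ | 0 | 0.25 | 0.5 | 0.75 | 1 |
|---|---|---|---|---|---|
| $\Gamma$ | 1 | 1.16 | 1.29 | 1.40 | 1.46 |
| $\Gamma_{\rm as}$ | 1 | 1.01 | 1.03 | 1.07 | 1.14 |

For $c=1$, a robust mean-square rate of $0.68$ guarantees UGRSES, while a rate of $0.69$ does not. A rate of $0.88$ is compatible with almost sure divergence.

## X. Conclusion and Future Work

For a fixed polytopic envelope on finitely many values, we found the exact dimension-free margins by which robust mean-square stability implies risk-sensitive and almost sure stability. No margin is needed for an expectation or for the worst case, and one is needed for every other envelope. The margins do not change when mean-square stability is tested against Markov chains of any fixed order.

Three questions remain open. The first is the exact gap when both the envelope and the dimension are fixed, for which we proved the upper bound $\min\{\Gamma,n^{1/(d+1)}\}$. The second is the analogue of (3) for the mode-dependent envelopes of [4]. The third is the size of the subexponential factor in Corollary VI.4, which matters at the short horizons used in MPC.
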